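\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Nt}{\widetilde N}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Vs}{V_{\mathrm{sgn}}}

\title{An Exact Solvability Threshold for Multi-Asset\\
Exponential Utility Maximization with Jump Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an investor with exponential utility who has sold a bounded claim and receives signals on the imminent jumps of several assets. The associated backward stochastic differential equation (BSDE) is known to be well posed for finite jump activity, nonsingular covariance and positions in a compact box. We allow infinite activity and infinite variation, any covariance matrix, and any closed constraint set containing the origin, and we find the exact condition for solvability.

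The answer is given by one number $\Pi$, the certainty equivalent cost of making an arbitrarily large gain, with probability tending to one, in vanishing time. All claims of oscillation at most $w$ admit a bounded solution if and only if $w\le\Pi$. When $\Pi>0$, the solution is unique and gives the value function. For bounded, convex or lattice constraints we have $\Pi=\pm\infty$, and an explicit integral test on the signal decides the sign. For general constraints every value in $[0,\infty)$ occurs.
\end{abstract}

\noindent\textbf{Keywords:} jump signals, BSDEs with jumps, infinite activity, portfolio constraints, exponential utility.

\tableofcontents

\section{Introduction and Motivation}

This work determines when the exponential utility problem with jump signals can be solved by a BSDE. The market has several assets, driven by a Brownian motion and a Poisson random measure. At a jump time the investor may see a signal, and may change her position before the prices move.

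For continuous prices, the BSDE method goes back to Rouge and El Karoui \cite{REK} and to Hu, Imkeller and M\"uller \cite{HIM}, and rests on the theory of Kobylanski \cite{Kob}. Becherer \cite{Bec} added jumps to the filtration, and Morlais \cite{Mor1,Mor2} added them to the price, keeping a nondegenerate Brownian part. Pure jump prices are treated under compact constraints in \cite{BBK}; see \cite{MS} for the difficulties that arise without compactness. In a model with defaults and closed constraints, Lim and Quenez \cite{LQ} identify the value as a maximal subsolution or a maximal solution.

Jump signals were introduced in portfolio choice by Bank and K\"orber \cite{BK}, for power utility. For exponential utility, Abbas-Turki, Dro and Kharroubi \cite{ADK} solve the BSDE for one asset with positive volatility, jumps of finite variation and positions in a compact interval. Dro \cite[Theorems 3.1 and 3.2]{Dro} proves existence, uniqueness and optimality for several assets, assuming a finite L\'evy measure, a nonsingular covariance and a compact box. Infinite L\'evy measures are left open there.

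Our contribution is to replace these three assumptions by a necessary and sufficient condition. Let $\Pi$ be the number defined in \eqref{Pi} below. Theorem \ref{main} states that
\[
\text{every claim $F$ with }\operatorname{ess\,sup}F-\operatorname{ess\,inf}F\le w\text{ has a bounded solution}
\quad\Longleftrightarrow\quad w\le \Pi ,
\]
and that solutions are unique when $\Pi>0$. For the usual constraints the criterion is explicit. If the constraint set is compact, the integrability condition which Bank and K\"orber use to define wealth is, in the tradable directions, equivalent to well-posedness. If there is no constraint and the covariance is nonsingular, the condition is $\int(1\wedge I)\,d\mu<\infty$. Here $\mu$ is the intensity of signals and $I(g)$ is the Cram\'er transform at zero of the jump given the signal $g$. For general closed sets there can be a finite threshold, so that small claims have a solution and some large ones do not. As in \cite{Dro}, coefficients are constant, and jumps and claims are bounded.

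The closest earlier equivalence is that of Delbaen, Hu and Bao \cite{DHB}: a Brownian BSDE with convex driver is solvable for all bounded data exactly when the driver is at most quadratic. We borrow their mechanism for nonexistence, which is a forced jump at maturity. Their argument for existence uses an optimal equivalent measure, which need not exist here. The bounds on the Girsanov kernel used in \cite{Dro,Mor1} are not available either. We start from the exponential change of variable and a Lipschitz approximation, as in \cite{LQ}. The main work is to show that no extra increasing process appears in the limit, up to and including the threshold.

Section \ref{s2} describes the market. Section \ref{s3} contains the verification theorem and the main result. Section \ref{s4} gives the explicit criteria, Section \ref{s5} treats asset-specific signals, and Section \ref{s6} works out two examples.

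\section{Market model}\label{s2}

\subsection{Probabilistic settings}

Fix $T>0$. Let $W$ be a standard Brownian motion in $\R^{d'}$. Let $N$ be an independent Poisson random measure with compensator $dt\otimes\nu(de)$, where $\nu$ is $\sigma$-finite on a Polish space $E$, and let $\Nt$ be the compensated measure. The filtration is the completed one generated by $W$ and $N$, and $\mathcal P$ is its predictable $\sigma$-field. We write $\|\cdot\|$ for the norm of $L^2(\nu)$. We use the following standard results.

\begin{enumerate}[(F1)]
\item Every square integrable martingale is a constant plus stochastic integrals against $W$ and $\Nt$ \cite{TL}. Hence it does not jump at predictable times, and a bounded submartingale can only jump upwards at such times.
\item A BSDE with square integrable terminal value and a deterministic driver that is Lipschitz on $\R\times\R^{d'}\times L^2(\nu)$ has a unique square integrable solution \cite{TL}.
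\item The limit of a decreasing, uniformly bounded sequence of c\`adl\`ag submartingales is a.s.\ c\`adl\`ag \cite[VI.18]{DM}.
\item If $X$ is a semimartingale and $\varphi$ is convex with left derivative $\varphi'_-$, then $\varphi(X)-\int\varphi'_-(X_-)\,dX$ is nondecreasing \cite[Theorem IV.66]{Pro}.
\item A predictable relation in $(t,\omega,e)$ that holds at every atom of $N$ holds $dt\otimes\P\otimes\nu$-a.e., by the compensation formula.
\end{enumerate}

\subsection{The financial market}

There is a bond with zero interest rate, and there are $d$ assets with $dS^i=S^i_-\,dR^i$, where
\[
R_t=\kappa t+\sigma W_t+\int_0^t\!\!\int_E\eta(e)\,\Nt(ds,de).
\]
Here $\kappa\in\R^d$ and $\sigma\in\R^{d\times d'}$ are arbitrary, and $\eta:E\to\R^d$ is bounded and Borel with $\int|\eta|^2d\nu<\infty$. The amounts invested must lie in a closed set $C\subset\R^d$ with $0\in C$.

The signal is a Borel map $\gamma:E\to\R^\ell$ with $\int(1\wedge|\gamma|^2)\,d\nu<\infty$. We put $\Delta G_t=\gamma(e)$ if $(t,e)$ is an atom of $N$, and $\Delta G_t=0$ otherwise. Let $E_0=\{\gamma=0\}$, and let $\mu$ be the $\sigma$-finite measure $\nu\circ\gamma^{-1}$ on $\R^\ell\setminus\{0\}$. Disintegration gives
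\[
\nu|_{E\setminus E_0}=\int K(g,\cdot)\,\mu(dg),
\]
where $K(g,\cdot)$ is a probability carried by $\{\gamma=g\}$ for $\mu$-a.e.\ $g$. We write $K_g\phi=\int\phi(e)K(g,de)$ and $\hat\eta(g)=K_g\eta$.

\section{Exponential utility maximization}\label{s3}

Throughout, $\lambda>0$, $U_\lambda(x)=-e^{-\lambda x}$ and $h_\lambda(x)=(e^{\lambda x}-1-\lambda x)/\lambda$.

\subsection{Investment strategies and related wealth}

A \emph{rule} is a Borel map $r:\R^\ell\to C$. It is \emph{simple} if it takes finitely many values and $\mu(r\ne r(0))<\infty$. As in \cite{BK}, a \emph{strategy} is a $C$-valued, $\mathcal P\otimes\mathcal B(\R^\ell)$-measurable field $p$, and the position at time $t$ is $p_t(\Delta G_t)$. A strategy is \emph{elementary} if $p_t(\cdot)$ ranges over a fixed finite set of simple rules. Its gain is then
\begin{equation}\label{gain0}
X^p_t=\int_0^tp_s(0)\cdot dR_s+\sum_{s\le t}\big(p_s(\Delta G_s)-p_s(0)\big)\cdot\Delta R_s ,
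\end{equation}
where the sum has finitely many nonzero terms. The wealth is $x+X^p$.

General strategies require the condition of Bank and K\"orber in the directions of $C$:
\begin{equation}\tag{B}\label{B}
\int|q\cdot\hat\eta(g)|\,\mu(dg)<\infty\qquad\text{for all }q\in C .
\end{equation}
We do not assume \eqref{B}. It will turn out to hold whenever the problem is not degenerate. Under \eqref{B}, choose $\kappa^0$ with $q\cdot\kappa^0=q\cdot\kappa-\int q\cdot\hat\eta\,d\mu$ for $q\in\operatorname{span}C$. Put $\chi(y)=y\one_{|y|\le1}$ and
\[
J_t=p_t(\gamma)\cdot\eta,\qquad
\beta^0_t=p_t(0)\cdot\kappa^0-\int_{E_0}(J_t-\chi(J_t))\,d\nu,\qquad
\beta_t(g)=K_g\chi(J_t).
\]
We call $p$ \emph{integrable} if $|\sigma^\top p_t(0)|^2+\int(1\wedge J_t^2)\,d\nu+|\beta^0_t|+\int|\beta_t|\,d\mu$ is a.s.\ integrable on $[0,T]$. In that case $X^p_0=0$ and
\[
dX^p_t=\Big(\beta^0_t+\int\beta_t\,d\mu\Big)dt+p_t(0)\cdot\sigma\,dW_t+\int_E\chi(J_t)\,\Nt(dt,de)+\int_E(J_t-\chi(J_t))\,N(dt,de).
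\]
This agrees with \eqref{gain0} for elementary $p$, and with the wealth of \cite{ADK,Dro} for bounded $p$.

Set $L^p=\exp(-\lambda X^p)$. Following \cite{HIM}, an integrable strategy is \emph{admissible} if $L^p$ is of class (D). If \eqref{B} fails, only elementary strategies are called admissible.

For a rule $r$, define
\[
b(r)=-\lambda\sigma^\top r(0),\qquad c(r)=e^{-\lambda r(\gamma)\cdot\eta}-1,\qquad
D(r)=|b(r)|^2+\int \big(c(r)^2\wedge|c(r)|\big)\,d\nu .
\]
If $r$ is simple, define also
\begin{equation}\label{a1}
a(r)=-\lambda r(0)\cdot\kappa-\lambda\int(r(g)-r(0))\cdot\hat\eta(g)\,\mu(dg)+\tfrac12|b(r)|^2+\lambda\int h_\lambda(-r(\gamma)\cdot\eta)\,d\nu .
\end{equation}
Under \eqref{B} this can be written as
\begin{equation}\label{a2}
a(r)=a^0(r(0))+\int K_gc(r)\,\mu(dg),\qquad
a^0(q)=-\lambda q\cdot\kappa^0+\tfrac{\lambda^2}2|\sigma^\top q|^2+\lambda\int_{E_0}h_\lambda(-q\cdot\eta)\,d\nu .
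\end{equation}
Under \eqref{B}, we call a rule \emph{regular} if
\[
\mathsf S(r):=D(r)+|a^0(r(0))|+\int|K_gc(r)|\,\mu(dg)<\infty ,
\]
and we then define $a(r)$ by \eqref{a2}. By Taylor's formula, $\mathsf S$ is bounded on every uniformly bounded set of rules.

\begin{Lemma}\label{dyn}
For elementary $p$ we have $\E\sup_t(L^p_t)^2<\infty$ and
\begin{equation}\label{L}
dL^p_t=L^p_{t-}\Big(a(p_t)\,dt+b(p_t)\cdot dW_t+\int_Ec(p_t)\,\Nt(dt,de)\Big).
\end{equation}
Under \eqref{B}, a strategy with
\begin{equation}\label{S}
\int_0^T\mathsf S(p_t)\,dt<\infty\quad\text{a.s.}
\end{equation}
is integrable and satisfies \eqref{L}. Moreover, under \eqref{B}, admissible strategies satisfy \eqref{S} and bounded strategies are admissible.
\end{Lemma}

\begin{proof}
For elementary $p$, It\^o's formula gives \eqref{L}. This linear equation has coefficients bounded in $\R\times\R^{d'}\times L^2(\nu)$, whence the moment bound.

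Assume \eqref{B} and write $c=e^{-\lambda J}-1$. Both $1\wedge J^2$ and $|c+\lambda\chi(J)|$ are at most a constant times $c^2\wedge|c|$, and
\begin{equation}\label{beta}
\lambda\beta(g)+K_gc=K_g\big(c+\lambda\chi(J)\big),\qquad
\lambda\beta^0+a^0(p(0))=\tfrac12|b|^2+\int_{E_0}\big(c+\lambda\chi(J)\big)d\nu .
\end{equation}
So \eqref{S} implies integrability, and It\^o's formula gives \eqref{L}. For bounded $p$ the moment bound holds again, so $p$ is admissible.

If $p$ is admissible, then $L^p$ is a special semimartingale. Hence $\int_0^T\!\int|c|\one_{|J|>1}\,d\nu\,dt<\infty$ a.s. Together with integrability this gives $\int_0^TD(p_t)\,dt<\infty$, and \eqref{beta} gives \eqref{S}.
\end{proof}

\subsection{The utility maximization problem and related BSDE}

A \emph{claim} is a bounded $\mathcal F_T$-measurable variable $F$. We put $\osc F=\operatorname{ess\,sup}F-\operatorname{ess\,inf}F$ and
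\[
\Vs(x)=\sup_{p\text{ admissible}}\E\big[U_\lambda(x+X^p_T-F)\big].
\]
For $z\in\R^{d'}$, $u\in(L^2\cap L^\infty)(\nu)$ and $q\in C$, let
\begin{align*}
f^1(z,u,q)&=\tfrac\lambda2|\sigma^\top q-z|^2-q\cdot\kappa+\int_{E_0}h_\lambda(u-q\cdot\eta)\,d\nu,\\
f^2(g,u,q)&=K_gh_\lambda(u-q\cdot\eta)-q\cdot\hat\eta(g).
\end{align*}
The driver is
\begin{equation}\label{f}
f(z,u)=\inf_{q\in C}\Big\{f^1(z,u,q)+\int\Big[\inf_{q'\in C}f^2(g,u,q')+q\cdot\hat\eta(g)\Big]\mu(dg)\Big\}.
\end{equation}
The square bracket is at most $K_gh_\lambda(u-q\cdot\eta)$, which is $\mu$-integrable. So $f$ is well defined with values in $[-\infty,\infty)$. We study
\begin{equation}\label{BSDE}
Y_t=F+\int_t^Tf(Z_s,U_s)\,ds-\int_t^TZ_s\cdot dW_s-\int_t^T\!\!\int_EU_s(e)\,\Nt(ds,de).
\end{equation}
As in \cite{Dro}, a \emph{solution} lies in $S^\infty\times L^2(W)\times L^2(\Nt)$. That is, $Y$ is bounded, adapted and c\`adl\`ag, and $Z,U$ are predictable with $\E\int_0^T(|Z|^2+\|U\|^2)\,dt<\infty$. We require $\int_0^T|f(Z,U)|\,dt<\infty$ a.s. Since $U$ gives the jumps of $Y$, it is bounded by (F5).

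\begin{Remark}
The model of \cite{Dro} has $\nu$ finite, $C$ a box and $\sigma=\operatorname{diag}(\sigma_i)\Sigma^{1/2}$, with $\Sigma$ the correlation matrix. Its driver (3.19) is $f(\Sigma^{1/2}z,u)$ with $\kappa$ replaced by $\kappa+\int\eta\,d\nu$. Since $\kappa$ is arbitrary here, that equation is a special case of \eqref{BSDE}.
\end{Remark}

It is convenient to work with $e^{\lambda Y}$. Set
\[
H(r;y,z,v)=a(r)y+b(r)\cdot z+\int c(r)v\,d\nu,\qquad
\Phi=\inf_{r\text{ simple}}H(r;\cdot),\qquad a_*=\inf_{r\text{ simple}}a(r).
\]
The function $\Phi$ is nonpositive, positively homogeneous and superadditive. The triples $(a,b,c)$ of simple rules lie in the separable space $\R\times\R^{d'}\times L^2(\nu)$. Hence there are simple rules $r_1=0,r_2,\dots$ such that
\[
\Phi_n:=\min_{j\le n}H(r_j;\cdot)\ \downarrow\ \Phi\qquad\text{pointwise.}
\]
Under \eqref{B}, for regular $r$ and $v\in(L^2\cap L^\infty)(\nu)$, we have
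\begin{equation}\label{Hsplit}
H(r;1,z,v)=H^1(z,v,r(0))+\int H^2(g,v,r(g))\,\mu(dg),
\end{equation}
where
\[
H^1(z,v,q)=a^0(q)-\lambda\sigma^\top q\cdot z+\int_{E_0}(e^{-\lambda q\cdot\eta}-1)v\,d\nu,\qquad
H^2(g,v,q)=K_g\big[(e^{-\lambda q\cdot\eta}-1)(1+v)\big].
\]
Both functions are continuous in $q$ and vanish at $q=0$.

\begin{Lemma}\label{driver}
Let $u\in(L^2\cap L^\infty)(\nu)$ and $v=e^{\lambda u}-1$.
\begin{enumerate}[(i)]
\item $\lambda f(z,u)=\Phi(1,\lambda z,v)+\frac{\lambda^2}2|z|^2+\lambda\int h_\lambda(u)\,d\nu$. In particular $a_*=\lambda f(0,0)$.
\item Under \eqref{B}, $\Phi(1,z,v)=\inf_CH^1(z,v,\cdot)+\int\inf_CH^2(g,v,\cdot)\,\mu(dg)$. Hence $H(r;1,z,v)\ge\Phi(1,z,v)$ for every regular $r$.
\item Put $\delta(g)=1-\inf_{q\in C}K_ge^{-\lambda q\cdot\eta}\in[0,1]$. Then $a_*>-\infty$ if and only if
\begin{equation}\label{test}
\text{\eqref{B} holds},\qquad\int\delta\,d\mu<\infty,\qquad\inf_Ca^0>-\infty .
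\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For a simple rule with $r(0)=q$, expanding the square and the exponentials gives
\[
\lambda f^1(z,u,q)+\lambda\int\big[f^2(g,u,r(g))+q\cdot\hat\eta(g)\big]\mu(dg)=H(r;1,\lambda z,v)+\tfrac{\lambda^2}2|z|^2+\lambda\int h_\lambda(u)\,d\nu .
\]
Let $(q_j)$ be dense in $C$. For $|g|>1/n$ let $r(g)$ be the first minimizer of $f^2(g,u,\cdot)$ among $q,q_1,\dots,q_n$, and put $r(g)=q$ otherwise. These rules are simple. As $n\to\infty$, the integrands decrease from an integrable function to the square bracket in \eqref{f}. Use monotone convergence, then minimize over $q$.

(ii) Under \eqref{B}, the term $\int q\cdot\hat\eta\,d\mu$ in \eqref{f} can be moved to $f^1$. The claim follows from (i) and the identities
\begin{equation}\label{fH}
\begin{gathered}
\lambda f^1(z,u,q)+\lambda\int q\cdot\hat\eta\,d\mu=H^1(\lambda z,v,q)+\tfrac{\lambda^2}2|z|^2+\lambda\int_{E_0}h_\lambda(u)\,d\nu,\\
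\lambda f^2(g,u,q)=H^2(g,v,q)+\lambda K_gh_\lambda(u).
\end{gathered}
\end{equation}

(iii) We have $\lambda\inf_Cf^2(g,0,\cdot)=-\delta(g)$. If $f(0,0)>-\infty$, then for every $q\in C$ the function $-\delta+\lambda q\cdot\hat\eta$ is $\mu$-integrable. Taking first $q=0$ gives $\int\delta\,d\mu<\infty$, and then \eqref{B} follows. Under \eqref{B}, (ii) gives $a_*=\inf_Ca^0-\int\delta\,d\mu$.
\end{proof}

Let $\xi=e^{\lambda F}$, $P=e^{\lambda Y}$ and $\Theta=(\zeta,\psi)=P_-\,(\lambda Z,\,e^{\lambda U}-1)$. We write $|\Theta|^2=|\zeta|^2+\|\psi\|^2$. By It\^o's formula and Lemma \ref{driver}(i), solutions of \eqref{BSDE} correspond exactly to solutions of
\begin{equation}\label{P}
dP_t=-\Phi(P_{t-},\Theta_t)\,dt+\zeta_t\cdot dW_t+\int_E\psi_t\,\Nt(dt,de),\qquad P_T=\xi,
\end{equation}
with $\Theta$ square integrable and $P$ bounded and bounded away from zero. Whenever $p$ is elementary or satisfies \eqref{S}, integration by parts gives
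\begin{equation}\label{LP}
d(L^pP)_t=L^p_{t-}\big[H(p_t;P_{t-},\Theta_t)-\Phi(P_{t-},\Theta_t)\big]dt+d(\text{local martingale}).
\end{equation}
The bracket is nonnegative. So $L^pP$ is a submartingale for every admissible $p$. This is one half of the martingale optimality principle of \cite{HIM}.

We can now define the threshold. With $\inf\emptyset=+\infty$, set
\begin{equation}\label{Pi}
\Pi=\inf\Big\{\liminf_n\tfrac1\lambda\log\E\big[e^{-\lambda X^{p^n}_{t_n}}\big]\ :\ p^n\text{ elementary},\ t_n\to0,\ X^{p^n}_{t_n}\to+\infty\text{ in probability}\Big\}.
\end{equation}
We compare it with a growth property of the driver. For $w>0$, say that $(Q_w)$ holds if there is a constant $\Lambda$ such that
\[
f(z,u)\ge-\Lambda(1+|z|^2+\|u\|^2)\qquad\text{for all $z$ and all $u\in L^2(\nu)$ with }|u|\le w .
\]
By Lemma \ref{driver}(i) this is equivalent, with another constant, to
\begin{equation}\label{Q}
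\Phi(1,z,v)\ge-\Lambda(1+|z|^2+\|v\|^2)\qquad\text{whenever }v\in L^2(\nu),\ e^{-\lambda w}\le1+v\le e^{\lambda w}.
\end{equation}
Let $w^*\in[0,\infty]$ be the supremum of the $w$ for which $(Q_w)$ holds, with $\sup\emptyset=0$. Note that $w^*>0$ implies $a_*>-\infty$, and hence \eqref{B}.

\begin{Lemma}\label{gamble}
\begin{enumerate}[(i)]
\item If $a_*=-\infty$, then $\Pi=-\infty$, $\Vs\equiv0$, and no claim admits a solution. If $a_*>-\infty$, then $\Pi\ge0$.
\item $\Pi\le w^*$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By \eqref{L}, $\E L^p_t\ge e^{a_*t}$ for elementary $p$, and $\E L^r_t=e^{a(r)t}$ for a simple rule held constantly. The first fact gives $\Pi\ge0$ when $a_*$ is finite. If $a_*=-\infty$, use rules with $a(r)\le-n^2$ and $t_n=T/n$ to get $\Pi=-\infty$. Also $\inf_r\E[L^r_T\xi]=0$, so $\Vs\equiv0$. A solution would satisfy $0<P_0\le\E[L^r_T\xi]$ for all $r$, which is impossible.

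(ii) Suppose that $(Q_w)$ fails. For each large $n$ there are $(z,v)$ as in \eqref{Q} and a simple rule $r$ such that
\[
H:=H(r;1,z,v)\le-n^2(1+\rho),\qquad\text{where }\rho=|z|^2+\|v\|^2 .
\]
Let $\Gamma$ be the stochastic exponential of $z\cdot W+\iint v\,d\Nt$. Put
\[
t_n=\frac1{n(1+\rho)},\qquad\varepsilon_n=n^{-1/4},\qquad\tau=\inf\{t:\Gamma_t<1-\varepsilon_n\}\wedge t_n .
\]
Since $\E(\Gamma_{t_n}-1)^2=e^{\rho t_n}-1\le2/n$, Doob's inequality gives $\P(\tau<t_n)\le2n^{-1/2}$. The lower bound on $v$ gives $\Gamma_\tau\ge e^{-\lambda w}(1-\varepsilon_n)$. The process $e^{-Ht}L^r_t\Gamma_t$ is a positive local martingale, so
\[
\E\big[e^{-H\tau}L^r_\tau\big]\le\frac{e^{\lambda w}}{1-\varepsilon_n}.
\]
As $-Ht_n\ge n$, we get $\limsup_n\E L^r_\tau\le e^{\lambda w}$ and $\E[L^r_\tau;\tau=t_n]\to0$. Thus $X^r_\tau\to+\infty$ in probability. The strategies $r\one_{[0,\tau]}$ are elementary, so $\Pi\le w$.
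\end{proof}

\subsection{Characterization of the optimal strategies}

The next two lemmas take the place of compactness of $C$ and of Kazamaki's criterion.

\begin{Lemma}\label{coercive}
Let $0\le w<w^*$. There are $\varepsilon,\Lambda>0$ such that, for every regular rule $r$ and all $(z,v)$ as in \eqref{Q},
\[
\varepsilon D(r)\le H(r;1,z,v)+\Lambda(1+|z|^2+\|v\|^2).
\]
In particular $\varepsilon D(r)\le a(r)+\Lambda$.
\end{Lemma}

\begin{proof}
Take $w'\in(w,w^*)$, and let $\Lambda'$ be its constant in \eqref{Q}. Put $z'=z-2\varepsilon b(r)$ and $v'=v-2\varepsilon(c(r)\wedge1)$. Since $|c\wedge1|\le1$, the function $v'$ is in the range allowed for $w'$ if $\varepsilon$ is small, independently of $r$. For $c>-1$ we have $(c\wedge1)^2\le c(c\wedge1)=c^2\wedge|c|$. Hence
\[
H(r;1,z,v)-2\varepsilon D(r)=H(r;1,z',v')\ge-\Lambda'\big(1+2|z|^2+2\|v\|^2+8\varepsilon^2D(r)\big).
\]
It remains to require $8\varepsilon\Lambda'\le1$.
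\end{proof}

The following lemma is related to the Hellinger criteria for absolute continuity in \cite[Chapter IV]{JS}. We give a direct proof.

\begin{Lemma}\label{classD}
Assume $w^*>0$. Let $p$ satisfy \eqref{S}, and suppose that $\sup_\tau\E L^p_\tau<\infty$, where $\tau\le T$ runs over stopping times. Then $p$ is admissible.
\end{Lemma}

\begin{proof}
We drop $p$ from the notation. Along a localizing sequence, \eqref{L} gives
\[
\E\int_0^\tau L(a+\Lambda)\,dt=\E L_\tau-1+\Lambda\,\E\int_0^\tau L\,dt ,
\]
which is bounded. Since $a+\Lambda\ge\varepsilon D\ge0$, we obtain $\E\int_0^TL(|a|+D)\,dt<\infty$.

Let $\varphi_n(x)=x^2/(n+x)$ for $x>0$. Then $0\le\varphi_n'\le1$ and $0\le x\varphi_n''(x)\le1$, and for $c>-1$,
\[
\varphi_n(x+xc)-\varphi_n(x)-\varphi_n'(x)xc=\frac{n^2x^2c^2}{(n+x)^2(n+x+xc)}\le x\,(c^2\wedge|c|).
\]
This remainder, $\varphi_n'$ and $\varphi_n''$ all tend to zero pointwise. So the drift of $\varphi_n(L)$ is bounded in absolute value by $L(|a|+D)$ and tends to zero. Localization, Fatou's lemma and dominated convergence give $\sup_\tau\E\varphi_n(L_\tau)\to0$. As $\varphi_n(x)\ge x/2$ for $x\ge n$, the process $L$ is of class (D).
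\end{proof}

\begin{Theorem}\label{verif}
Assume $\Pi>0$, and let $(Y,Z,U)$ solve \eqref{BSDE} for a claim $F$.
\begin{enumerate}[(i)]
\item $\Vs(x)=U_\lambda(x-Y_0)$, and the supremum is the same over elementary strategies.
\item If $(Y',Z',U')$ is a solution for a claim $F'\le F$, then $Y'\le Y$.
\item An admissible $p$ is optimal if and only if, $dt\otimes\P$-a.e.\ and for $\mu$-a.e.\ $g$,
\begin{equation}\label{argmin}
p_t(0)\in\operatorname*{argmin}_{q\in C}\Big\{f^1(Z_t,U_t,q)+\int q\cdot\hat\eta\,d\mu\Big\},\qquad
p_t(g)\in\operatorname*{argmin}_{q\in C}f^2(g,U_t,q).
\end{equation}
\item If $\osc F<\Pi$, an optimal strategy exists if and only if the two sets in \eqref{argmin} are almost everywhere nonempty.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma \ref{gamble} we have $w^*\ge\Pi>0$, so \eqref{B} holds.

(i) and (ii). Let $p^n$ be the elementary strategy that uses the first rule attaining $\Phi_n(P_{t-},\Theta_t)$. Put $e^n=(\Phi_n-\Phi)(P_-,\Theta)/P_-$. Then $e^n\downarrow0$, and $e^1=-\Phi(P_-,\Theta)/P_-$ is a.s.\ integrable. Fix $\varepsilon>0$ and choose $n_i$ with $\P(\int_0^Te^{n_i}dt\ge\varepsilon2^{-i})\le2^{-i}$. Define $\tau_0=0$ and
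\[
\tau_i=\inf\Big\{t\ge\tau_{i-1}:\int_{\tau_{i-1}}^te^{n_i}ds\ge\varepsilon2^{-i}\Big\}\wedge T,\qquad
p=\sum_{i\ge1}p^{n_i}\one_{(\tau_{i-1},\tau_i]}.
\]
Almost surely $\tau_i=T$ for large $i$, so \eqref{S} holds. The process
\[
\mathcal I_t=\int_0^t\frac{H(p_s;P_{s-},\Theta_s)-\Phi(P_{s-},\Theta_s)}{P_{s-}}\,ds
\]
takes values in $[0,\varepsilon]$. By \eqref{LP}, $e^{-\mathcal I}L^pP$ is a positive local martingale, hence a supermartingale. Since $P$ is bounded away from zero, Lemma \ref{classD} shows that $p$ is admissible. Moreover
\[
\E[L^p_T\xi\mid\mathcal F_t]\le e^\varepsilon L^p_tP_t .
\]
Every admissible $p'$ satisfies $\E[L^{p'}_T\xi]\ge P_0$. Letting $\varepsilon\to0$ gives the formula for $\Vs$. The strategies $p\one_{[0,\tau_i]}$ are elementary and $L^p_{\tau_i}\to L^p_T$ in $L^1$, which completes (i). Finally $L^pe^{\lambda Y'}$ is a submartingale, so $L^p_te^{\lambda Y'_t}\le\E[L^p_T\xi\mid\mathcal F_t]\le e^\varepsilon L^p_tP_t$. This proves (ii).

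(iii) For admissible $p$, \eqref{LP} gives
\[
\E[L^p_T\xi]=P_0+\E\int_0^TL^p_t\,\big[H(p_t;P_{t-},\Theta_t)-\Phi(P_{t-},\Theta_t)\big]dt .
\]
So $p$ is optimal exactly when the bracket vanishes a.e. By \eqref{Hsplit}, Lemma \ref{driver}(ii) and \eqref{fH}, this is \eqref{argmin}.

(iv) Necessity follows from (iii). Conversely, apply the measurable maximum theorem \cite[Theorem 18.19]{AB} on $C\cap\{|q|\le n\}$, for the first $n$ at which the infimum over $C$ is reached. This gives a strategy $p$ satisfying \eqref{argmin}. We must show that it is admissible.

A constant claim $y$ has the solution $y+f(0,0)(T-t)$. By (ii) and (F5), $|U|\le\osc F<w^*$. So Lemma \ref{coercive} applies to $(z,v)=\Theta_t/P_{t-}$. Fix $(t,\omega)$, and replace $p_t(g)$ by $0$ at those $g\ne0$ where $|p_t(g)|>n$. The resulting rule is bounded, hence regular. It has $H(\cdot\,;1,z,v)\le0$, because every term in \eqref{Hsplit} is nonpositive. Lemma \ref{coercive} and monotone convergence give
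\[
D(p_t)\le\mathrm{const}\,(1+|\Theta_t|^2).
\]
Next, $\int|c(p_t)v|\,d\nu\le\mathrm{const}\,(D(p_t)+\|v\|^2)$, and
\[
|H^1(z,v,p_t(0))|+\int|H^2(g,v,p_t(g))|\,\mu(dg)=|\Phi(1,z,v)| .
\]
Therefore $\mathsf S(p_t)\le\mathrm{const}\,(1+|\Theta_t|^2+|\Phi(P_{t-},\Theta_t)|)$, and \eqref{S} holds. By \eqref{LP}, $L^pP$ is a positive local martingale. Lemma \ref{classD} concludes the proof.
\end{proof}

\subsection{Existence and uniqueness of the solution to the BSDE}

We first improve the bound \eqref{Q}. Inequality \eqref{Qb} below is a quadratic-exponential structure condition in the sense of \cite{BEK,EMN}. As in those papers, it is useful because it can be expressed as a submartingale property, which passes to limits.

\begin{Lemma}\label{structure}
Let $0<w<w^*$, and put $j_k(v)=\big((1+v)^{-k}-1+kv\big)/k$. There are $\Lambda,k>0$ such that, for all $z$ and all $v\in(L^2\cap L^\infty)(\nu)$ with $1+v\ge e^{-\lambda w}$,
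\begin{align}
-\Phi(1,z,v)&\le\Lambda(1+|z|^2+\|v\|^2),\label{Qa}\\
-\Phi(1,z,v)&\le\Lambda+\tfrac{k+1}2|z|^2+\int j_k(v)\,d\nu .\label{Qb}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Lambda_0>0$ be the constant in \eqref{Q}, and let $\rho=(e^{\lambda w}-1)\wedge(4\Lambda_0)^{-1}$. Since $c(r)>-1$, we have $\Phi(1,z,v)\ge\Phi(1,z,v\wedge\rho)-\int(v-\rho)^+d\nu$. Thus
\[
-\Phi(1,z,v)\le\Lambda_0(1+|z|^2)+\int\big[\Lambda_0(v\wedge\rho)^2+(v-\rho)^+\big]d\nu .
\]
As $(v-\rho)^+\le v^2/(4\rho)$, this gives \eqref{Qa}.

Note that $j_k'(v)=1-(1+v)^{-k-1}$. Take $k$ so large that $k+1\ge2\Lambda_0$, $j_k'(\rho)\ge\frac12$ and $1/k\le3\rho/4$. We check that $j_k$ dominates the square bracket. On $(-1,0]$ we have $j_k''\ge k+1$, so $j_k(v)\ge\Lambda_0v^2$. On $[0,\rho]$, concavity of $j_k'$ gives $j_k(v)\ge v^2/(4\rho)\ge\Lambda_0v^2$. For $v\ge\rho$ we have $j_k(v)\ge v-1/k\ge v-\rho+\Lambda_0\rho^2$. This proves \eqref{Qb}.
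\end{proof}

Here is the main result.

\begin{Theorem}\label{main}
\begin{enumerate}[(i)]
\item Let $w\in[0,\infty)$. Equation \eqref{BSDE} has a solution for every claim with $\osc F\le w$ if and only if $w\le\Pi$. If $w>\Pi$, some claim of the form $w\one_B$ has no solution.
\item If $\Pi>0$, every claim has at most one solution.
\item $\max(\Pi,0)=w^*$.
\end{enumerate}
In particular, the following are equivalent: every claim has a solution; every claim has a unique solution; $\Pi=+\infty$; $(Q_w)$ holds for all $w>0$.
\end{Theorem}

\begin{proof}
In Steps 1 to 5 we assume $w^*>0$ and $\osc F\le w^*$, and we solve \eqref{P}. Let $m$ and $M$ be the essential infimum and supremum of $\xi$. Put
\[
m_t=me^{a_*(T-t)},\qquad M_t=Me^{a_*(T-t)},\qquad\text{so that}\quad m_t/M_t\ge e^{-\lambda w^*}.
\]

\medskip\noindent\textbf{Step 1. Approximation.}
The driver $\Phi_n$ is Lipschitz. By (F2), equation \eqref{P} with $\Phi_n$ in place of $\Phi$ has a square integrable solution $(P^n,\Theta^n)$, with $\Theta^n=(\zeta^n,\psi^n)$. Let $p$ be an elementary strategy with values in $\{r_1,\dots,r_n\}$. As in \eqref{LP}, $L^pP^n$ is a submartingale, and it is a martingale when $p$ attains $\Phi_n$. Therefore
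\[
P^n_t=\min_p\E\big[\xi L^p_T/L^p_t\mid\mathcal F_t\big].
\]
So $P^n$ decreases in $n$. With $a_n=\min_{j\le n}a(r_j)\downarrow a_*$, we get $m_t\le P^n_t\le Me^{a_n(T-t)}$.

Each $P^n$ is a submartingale, with increasing part $A^n=-\int_0^\cdot\Phi_n(P^n_-,\Theta^n)\,dt$. By (F3), $P=\lim_nP^n$ is a c\`adl\`ag submartingale, with $m_t\le P_t\le M_t$ and $P_T=\xi$. Since $P$ is bounded, its Doob--Meyer decomposition is square integrable. By (F1),
\[
dP_t=dA_t+\zeta_t\cdot dW_t+\int_E\psi_t\,\Nt(dt,de),
\]
with $A$ predictable and nondecreasing, and $A_0=0$. We have to prove that $dA=-\Phi(P_-,\Theta)\,dt$.

\medskip\noindent\textbf{Step 2. The process $A$ is continuous.}
Fix $\theta\in(0,1)$ and write $(z,v)=\Theta^n/P^n_-$. By (F5), $P^n_-+\psi^n\ge m_t$. Hence
\begin{equation}\label{range}
1+v\ge\frac m{\theta M}>e^{-\lambda w^*}\qquad\text{on }\{P^n_{t-}\le\theta M_t\}.
\end{equation}
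On this set Lemma \ref{structure} applies, with $\Lambda$ and $k$ depending on $\theta$ but not on $n$. The process $\Psi^n_t=(P^n_t/M_t)^{-k}$ has drift
\[
k\Psi^n_-\Big[\Phi_n(1,z,v)+\tfrac{k+1}2|z|^2+\int j_k(v)\,d\nu-a_*\Big].
\]
Since $\Phi_n\ge\Phi$ and $a_*\le0$, inequality \eqref{Qb} shows that on the set in \eqref{range} this drift is at least $-\Lambda_\theta$, where $\Lambda_\theta=k\Lambda(M/m)^k$. Apply (F4) to $\Psi^n$ and $x\mapsto x\vee\theta^{-k}$. It follows that
\[
\big((P^n_t/M_t)\wedge\theta\big)^{-k}+\Lambda_\theta t
\]
is a submartingale, bounded uniformly in $n$. The same is then true with $P$ in place of $P^n$. By (F1), $(P_t/M_t)\wedge\theta$ does not jump upwards at predictable times. Letting $\theta\uparrow1$, neither does $P$. At a predictable time $\Delta P=\Delta A\ge0$, so $A$ is continuous.

\medskip\noindent\textbf{Step 3. Convergence.}
It\^o's formula for $(P^n-P)^2$, with $P^n_T=P_T$ and $P^n\ge P$, gives
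\[
\E\int_0^T|\Theta^n-\Theta|^2dt\le2\,\E\int_0^T(P^n-P)\,d(A-A^n)\le2\,\E\int_0^T(P^n-P)\,dA\longrightarrow0 .
\]
Pass to a subsequence along which the left side is summable. Then $\Theta^n\to\Theta$ a.e., $\sup_n|\Theta^n|^2$ is integrable, and the martingale parts converge uniformly a.s. Hence, a.s., $A^n_t\to A_t$ for all $t$. These functions are monotone and the limit is continuous, so the convergence is uniform. Thus $P^n\to P$ uniformly as well.

For $n\ge j$ we have $dA^n\ge-H(r_j;P^n_-,\Theta^n)\,dt$. Let $n\to\infty$, and then take the supremum over $j$. We find that $\Phi(P_-,\Theta)$ is integrable and that
\[
d\Xi:=dA+\Phi(P_-,\Theta)\,dt
\]
is a nonnegative measure.

\medskip\noindent\textbf{Step 4. The measure $d\Xi$ vanishes on $\{P_{t-}<M_t\}$.}
We claim that, almost everywhere on this set,
\begin{equation}\label{lsc}
\liminf_n\Phi(P^n_-,\Theta^n)\ge\Phi(P_-,\Theta).
\end{equation}
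We use a convexity argument in the spirit of \cite{BH}. For $\varepsilon\in(0,1)$ let
\[
(y_n,z_n,v_n)=(P^n_-,\Theta^n)-(1-\varepsilon)(P_-,\Theta)\longrightarrow\varepsilon(P_-,\Theta).
\]
By (F5), $P^n_-+\psi^n\ge P_-+\psi\ge m_t$, so $y_n+v_n\ge\varepsilon m_t$. Moreover $\varepsilon m_t/y_n\to m_t/P_->e^{-\lambda w^*}$. Thus \eqref{Qa} applies to $(z_n,v_n)/y_n$ for large $n$, with a constant $\Lambda$ that depends on $(t,\omega)$ but not on $\varepsilon$. Superadditivity and homogeneity give
\[
\liminf_n\Phi(P^n_-,\Theta^n)\ge(1-\varepsilon)\Phi(P_-,\Theta)-\varepsilon\Lambda\big(P_-+|\Theta|^2/P_-\big).
\]
Letting $\varepsilon\to0$ proves \eqref{lsc}.

Let $\phi:[0,1]\to[0,1]$ be continuous and zero near $1$, and put $\phi_t=\phi(P_{t-}/M_t)$. Fix $\omega$ outside a null set. The path $\phi_t$ has countably many discontinuities and $dA$ has no atoms, so $\int\phi_t\,dA^n\to\int\phi_t\,dA$. By uniform convergence there is $\theta<1$ such that $P^n_{t-}\le\theta M_t$ on $\{\phi_t>0\}$ for large $n$. There, \eqref{range} and \eqref{Qa} give
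\[
0\le-\Phi_n(P^n_-,\Theta^n)\le-\Phi(P^n_-,\Theta^n)\le\mathrm{const}\,\big(1+\sup_n|\Theta^n|^2\big).
\]
By the reverse Fatou lemma and \eqref{lsc}, $\int\phi_t\,dA\le-\int\phi_t\,\Phi(P_-,\Theta)\,dt$. So $\int\phi_t\,d\Xi=0$. Now let $\phi$ increase to $\one_{[0,1)}$.

\medskip\noindent\textbf{Step 5. The measure $d\Xi$ vanishes on $\{P_{t-}=M_t\}$.}
Apply (F4) to $X_t=M_t-P_t\ge0$ and $x\mapsto x^-$. It shows that $\int\one_{\{X_-=0\}}dX$ is nondecreasing. This process therefore has no Brownian part, its jumps are nonnegative, bounded and summable, and its continuous part is nondecreasing. So on $\{X_-=0\}$ we have, almost everywhere, $\zeta=0$, $\psi\le0$ and $\psi\in L^1(\nu)$, and
\[
dA\le\Big(-a_*P_-+\int\psi\,d\nu\Big)dt .
\]
Since $c(r)>-1$ and $\psi\le0$, we also have $H(r;P_-,0,\psi)\le a(r)P_--\int\psi\,d\nu$. Hence $\Phi(P_-,\Theta)\le a_*P_--\int\psi\,d\nu$ on this set, and $d\Xi\le0$ there.

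Thus $d\Xi=0$, and $(P,\Theta)$ solves \eqref{P}.

\medskip\noindent\textbf{Step 6. Nonexistence above $\Pi$.}
Let $w\ge0$ and $\Pi<w'<w$. Take $p^n$ and $t_n$ as in \eqref{Pi}. After passing to a subsequence, we may assume
\[
\E L^{p^n}_{t_n}\le e^{\lambda w'},\qquad\P\big(L^{p^n}_{t_n}>1/n\big)\le2^{-n-1}.
\]
The pair $(W,N)$ has stationary independent increments. So we can hold nothing until $T-t_n$, and then run $p^n$ on the increments after that time. Let $L^n$ be the resulting process $e^{-\lambda X}$. Then $L^n_T$ is independent of $\mathcal F_{T-t_n}$ and has the law of $L^{p^n}_{t_n}$. Put
\[
B=\bigcap_{n\ge1}\{L^n_T\le1/n\},\qquad F=w\one_B .
\]
Then $\P(B)\ge\frac12$. Suppose that $F$ has a solution. For $s<T$ and large $n$, the submartingale property of $L^nP$ gives
\[
P_s\le\E[L^n_T\xi\mid\mathcal F_s]\le e^{\lambda w'}+e^{\lambda w}/n .
\]
So $Y_s\le w'$ for all $s<T$. Almost surely $N$ has no atom at time $T$, so $F=Y_{T-}\le w'$. This is false on $B$.

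\medskip\noindent\textbf{Step 7. Conclusion.}
If $w^*>0$, Steps 1 to 6 give $w^*\le\Pi$. Then $w^*=\Pi$ by Lemma \ref{gamble}, and (i) follows. If $w^*=0$, then $\Pi\in\{-\infty,0\}$ by the same lemma. When $\Pi=0$, $f(0,0)$ is finite, and a constant claim has the solution $Y_t=F+f(0,0)(T-t)$. With Step 6, this proves (i) and (iii) in all cases. Theorem \ref{verif}(ii) gives uniqueness of $Y$, and hence of $(Z,U)$.
\end{proof}

\section{Explicit criteria for well-posedness}\label{s4}

We now show the dependence on the risk aversion, writing $a_\lambda(r)$, $a_*(\lambda)$ and $\Pi(\lambda)$. Let $\lambda_c\in[0,\infty]$ be the infimum of the $\lambda>0$ for which the test \eqref{test} holds. We shall use the condition
\begin{equation}\label{star}
\sup_{q\in C}\operatorname{dist}(q/2,C)<\infty .
\end{equation}
It holds for bounded sets, convex sets, cones and lattices, and for products of such sets.

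\begin{Theorem}\label{explicit}
\begin{enumerate}[(i)]
\item $\Pi(\lambda)=-\infty$ for $\lambda<\lambda_c$, and $\Pi(\lambda)=+\infty$ for $\lambda>\lambda_c$.
\item Under \eqref{star}, $\lambda_c\in\{0,\infty\}$. The following statements are then equivalent, and do not depend on $\lambda$: every claim has a unique solution; some claim has a solution; $\Vs(x)<0$; the test \eqref{test} holds.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) The first assertion follows from Lemmas \ref{driver}(iii) and \ref{gamble}(i). If $\lambda>\lambda_c$, choose $\lambda'<\lambda$ with $a_*(\lambda')>-\infty$. Suppose $\Pi(\lambda)<\infty$. Then there are gains $X_n=X^{p^n}_{t_n}$ as in \eqref{Pi} with $\sup_n\E e^{-\lambda X_n}<\infty$. The variables $e^{-\lambda'X_n}$ are uniformly integrable and tend to zero in probability. This contradicts $\E e^{-\lambda'X_n}\ge e^{a_*(\lambda')t_n}\to1$.

(ii) Suppose $a_*(\lambda)>-\infty$, so that \eqref{B} holds. Let $r$ be simple. By \eqref{star}, $r/2=r'+s$, where $r'$ is a simple rule and $s$ is a simple map into a fixed ball of $\operatorname{span}C$. Formulas \eqref{gain0} and \eqref{a1} make sense for $\pm s$, and $X^{r'}=\frac12X^r-X^s$. H\"older's inequality with exponents $3/2$ and $3$ gives
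\[
a_*(\lambda)\le a_\lambda(r')\le\tfrac23\,a_{3\lambda/4}(r)+\tfrac13\,a_{3\lambda}(-s).
\]
By \eqref{B} and \eqref{a1}, the last term is bounded independently of $r$. So $a_*(3\lambda/4)>-\infty$, and iteration gives $\lambda_c=0$. The equivalences now follow from (i), Lemma \ref{gamble}(i) and Theorems \ref{verif} and \ref{main}.
\end{proof}

\begin{Corollary}\label{cor}
\begin{enumerate}[(i)]
\item If $\sigma\sigma^\top$ is invertible and $\mu$ is finite, then $\Pi=+\infty$ for every closed $C\ni0$.
\item Let $C$ be compact and $\sigma$ arbitrary. Then $\Pi=+\infty$ if and only if \eqref{B} holds. In that case every claim has an optimal strategy.
\item Let $C=\R^d$, let $\sigma\sigma^\top$ be invertible, and put $I(g)=-\log\inf_{q\in\R^d}K_ge^{q\cdot\eta}$. Then $\Pi=+\infty$ if and only if
\[
\int(1\wedge I(g))\,\mu(dg)<\infty .
\]
In that case a claim has an optimal strategy if and only if $\mu$-a.e.\ signal $g$ is free of arbitrage, in the sense that $q\cdot\eta\ge0$ $K(g,\cdot)$-a.s.\ implies $q\cdot\eta=0$ $K(g,\cdot)$-a.s.
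\end{enumerate}
\end{Corollary}

\begin{proof}
If $\sigma\sigma^\top$ is invertible and \eqref{B} holds, then $a^0$ and the first function in \eqref{argmin} are coercive, since $h_\lambda\ge0$.

(i) The functions $\hat\eta$ and $\delta$ are bounded, so \eqref{test} holds for every $\lambda$. Hence $\lambda_c=0$.

(ii) We have $\delta(g)\le\lambda\sup_{q\in C}q\cdot\hat\eta(g)$, and $a^0$ is continuous. So \eqref{test} reduces to \eqref{B}. The minima in \eqref{argmin} are attained by compactness.

(iii) Here $\delta=1-e^{-I}$ is comparable with $1\wedge I$. The inequality $\lambda q\cdot\hat\eta(g)\le\delta(g)+\lambda K_gh_\lambda(-q\cdot\eta)$, applied to $\pm q$, shows that $\int\delta\,d\mu<\infty$ implies \eqref{B}. This proves the first assertion.

Minimizing $f^2(g,u,\cdot)$ means minimizing $q\mapsto K_g[e^{\lambda u}e^{-\lambda q\cdot\eta}]$. This function decreases strictly along an arbitrage direction, so it then has no minimizer. If there is no such direction, it is invariant along the subspace $\{q:q\cdot\eta=0\ K(g,\cdot)\text{-a.s.}\}$ and coercive on its orthogonal complement. Apply Theorem \ref{verif}(iv).
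\end{proof}

Part (ii) contains the existence, uniqueness and optimality results for exponential utility in \cite{ADK,Dro}, since $\int|\eta|\,d\nu<\infty$ in both papers. By part (iii), signals that are outright arbitrages are compatible with well-posedness as long as they arrive at a finite rate.

\section{Individual jump signals}\label{s5}

Suppose that asset $i$ has its own Poisson measure $N^i$ on a Polish space $E'$, and that these measures are independent. Let $\nu_i$, $\eta_i$ and $\gamma_i$ be the intensity, the real jump size and the real signal of asset $i$, each as in Section \ref{s2}. Let $C=C_1\times\dots\times C_d$, and let the position in asset $i$ react only to its own signal. Define $\mu_i$, $\hat\eta_i$ and $\delta_i$ from $(\nu_i,\eta_i,\gamma_i,C_i)$ as before.

We merge the mark spaces as in \cite[Section 5.4]{Dro}. With $(\mathbf e_i)$ the canonical basis of $\R^d$, put
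\[
E=\{1,\dots,d\}\times E',\qquad\eta(i,e)=\eta_i(e)\mathbf e_i,\qquad\gamma(i,e)=\gamma_i(e)\mathbf e_i .
\]

\begin{Proposition}
The problem with individual signals has the same gain processes as the merged model, so Theorems \ref{verif} and \ref{main} apply to it. Assume in addition that $\sigma\sigma^\top$ is invertible and that each $C_i\ne\{0\}$ satisfies \eqref{star}. Then every claim has a unique solution if and only if
\[
\sum_{i=1}^d\int\big(|\hat\eta_i|+\delta_i\big)\,d\mu_i<\infty .
\]
\end{Proposition}

\begin{proof}
Given a strategy $p$ of the merged model, set $\tilde p^{\,i}_t(g)=p^i_t(g_i\mathbf e_i)$. This strategy takes values in the product $C$, and its $i$th coordinate uses only the $i$th signal. It has the same $p_t(0)$ and the same $J_t$ as $p$, hence the same gain. The criterion is Theorem \ref{explicit}(ii).
\end{proof}

\section{Illustrations}\label{s6}

In this section $d=d'=1$, $\sigma=\lambda=1$ and $\kappa=0$.

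\medskip\noindent\textbf{A signal on stable-like jumps.}
Let $\alpha\in(0,2)$ and $\vartheta>0$. Signals $g$ arrive with intensity $|g|^{-1-\alpha}dg$ on $0<|g|\le\frac12$. Given $g$, the jump is $\pm g$ with probability $\frac12(1\pm|g|^\vartheta)$. The investor thus learns the size of each jump and gets a hint about its sign. The jumps have infinite variation when $\alpha\ge1$. We compute
\[
\hat\eta(g)=g|g|^\vartheta,\qquad I(g)=-\tfrac12\log\big(1-|g|^{2\vartheta}\big).
\]
By Corollary \ref{cor}, the BSDE is well posed for $C=[-1,1]$ exactly when $\vartheta>\alpha-1$. For $C=\R$ it is well posed exactly when $\vartheta>\alpha/2$.

\medskip\noindent\textbf{A finite threshold.}
The next example shows that \eqref{star} cannot be dropped from Theorem \ref{explicit}(ii).

\begin{Proposition}
For every $w_0\in[0,\infty)$ there are a closed set $C\ni0$ and a market with jumps of finite variation and arbitrage-free signals such that \eqref{test} holds and $\Pi=w_0$.
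\end{Proposition}

\begin{proof}
Put $q_0=1$, and for $n\ge1$ let
\[
y_n=2^{-n}/q_{n-1},\qquad q_n=(n+w_0)/y_n,\qquad C=\{0,q_1,q_2,\dots\}.
\]
Then $q_n\uparrow\infty$ and $y_n\le2^{-n}$. The signal $g_n=2^{-n}$ arrives at rate one. Given $g_n$, the jump is $-y_n$ with probability $e^{-n}$, and $y_n$ otherwise. There are no other jumps. So $\int|\eta|\,d\nu<\infty$, condition \eqref{B} holds, and $H^1(z,v,q)\ge-\frac12(\kappa^0+z)^2$.

Let $e^{-w}\le1+v\le e^w$ and $q\in C$. If $q<q_n$, then $qy_n\le2^{-n}$, and so
\[
H^2(g_n,v,q)\ge-2^{-n}e^w .
\]
If $q\ge q_n$, the downward jump alone gives $K_{g_n}[e^{-q\eta}(1+v)]\ge e^{w_0-w}$, and so
\[
H^2(g_n,v,q)\ge e^{w_0-w}-1-K_{g_n}v .
\]
Taking $w=0$ and $v=0$ shows that $a_*>-\infty$. Hence \eqref{test} holds and $\Pi\ge0$. For $0<w<w_0$, the last bound is at least $-K_{g_n}(v^2)/\big(4(e^{w_0-w}-1)\big)$. Summing over $n$ and using Lemma \ref{driver}(ii), we get $(Q_w)$. By Theorem \ref{main}(iii), $\Pi\ge w_0$.

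For the converse, hold $q_j$ on the signal $g_j$ for $n\le j<2n$, and hold nothing otherwise. Stop after the first such signal, or at $t_n=n^{-1/2}$ if that comes earlier. This strategy is elementary. Its gain is at least $n$ with probability at least $(1-e^{-\sqrt n})(1-e^{-n})$, and
\[
\E e^{-X_{t_n}}\le e^{-\sqrt n}+e^{w_0}+e^{-n}.
\]
Hence $\Pi\le w_0$.
\end{proof}

For $w_0>0$, every claim of oscillation at most $w_0$ has a unique solution in this market. For each $w>w_0$, some digital claim of height $w$ has none. The signal is responsible: with the same prices, the same $C$ and $\gamma\equiv0$, Corollary \ref{cor}(i) gives $\Pi=+\infty$.

\section*{Conclusion}

Solvability of the exponential utility BSDE with jump signals is governed by the single number $\Pi$, whatever the jump activity, the covariance and the closed constraint set containing the origin. For exponential utility, this settles the case of infinite L\'evy measures raised in \cite{Dro}. Two borderline questions are not decided here:
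\begin{enumerate}[(i)]
\item whether solutions are unique when $\Pi=0$;
\item whether pointwise minimizers yield an admissible strategy when $\osc F\ge\Pi$ and a solution exists.
\end{enumerate}
By Theorem \ref{explicit}, both arise only when $\lambda=\lambda_c$ and \eqref{star} fails.

\end{document}
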